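# The Cost of a Persistence Diagram in the Poincaré Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical databases are often embedded in the Poincaré ball, where they have been observed to show almost no persistent cycles or voids. We ask how many points an embedding needs in order to display a prescribed Vietoris–Rips persistence diagram, up to bounded bottleneck error, and we answer the question up to a constant factor in every dimension. A feature of degree $k\ge1$ and persistence $P$ costs $e^{kP}$ points, and these costs add: sharing points between features, even across scales, saves at most a constant factor. For $n$ points in a fixed Euclidean space, it follows that the $k$th powers of the death-to-birth ratios of all long degree-$k$ bars sum to $O(n)$. We also show that the largest degree-$k$ persistence of $n$ hyperbolic points is $\frac1k\log n+O_k(1)$, uniformly over all dimensions greater than $k$.

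**Keywords:** Bottleneck distance; Dilation; Isoperimetric inequalities; Persistent homology; Poincaré embeddings.

## 1 Introduction

An embedding of a database is useful to the extent that it retains the structure of the data. The Poincaré ball $\mathbb H^D$ is a common target because it represents hierarchies well in low dimension. Its capacity for cycles and voids is less well understood.

*Persistent homology* measures this capacity. Cao et al. (2021) computed the persistence diagrams of several database embeddings and compared them up to dilation. In their Poincaré embeddings, features of degrees 1 and 2 were absent or close to the diagonal. They attributed this to the concentration of pairwise distances near the boundary of the ball. Their observation raises a quantitative question: *how large must a point cloud in the Poincaré ball be to display a given diagram at a given scale?*

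In this paper, we determine this size. For a point $a=(a_x,a_y)$ of a diagram $A$, write $\mathrm{pers}(a)=(a_y-a_x)/2$ and let $\deg(a)$ be its homological degree. For diagrams of sufficiently long bars in degrees $1,\dots,D-1$, the least number of points of $\mathbb H^D$ that realize $A$ up to bounded bottleneck error is comparable to
$$
\sum_{a\in A}e^{\deg(a)\,\mathrm{pers}(a)} .
$$
Long bars of degree at least $D$ do not occur. The form of the answer resembles Kraft's inequality for the word lengths of a prefix code.

The main work is the lower bound on the number of points (Theorem 6), since a single point can take part in many cycles at many scales. We prove it by repeatedly coarsening a cubical model of the cloud, in such a way that no constant factor is lost at any step.

Earlier results are reviewed below. Section 2 fixes notation and compares Vietoris–Rips filtrations with cellular models. Section 3 proves the cost inequality, its converse, and a dimension-free bound for a single bar. Section 4 gives consequences for Poincaré embeddings and for Euclidean data. Section 5 discusses limitations and open questions.

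**Related Work.** Vietoris–Rips complexes of geodesic Gromov hyperbolic spaces are contractible above a bounded scale (Gromov, 1987; Lim et al., 2024). Bauer and Roll (2021) extend this to finite spaces, with a threshold that depends on how far the space is from being geodesic. For an arbitrary $\delta$-hyperbolic space of $n$ points, tree approximation (Gromov, 1987) and stability bound the persistence in every positive degree by $\delta\log_2n+O(\delta)$. Theorem 10 divides the leading term by the degree, which is optimal. Balitskiy et al. (2024) bound individual lifespans by widths, an idea that we also use in Theorem 10.

*Extremal persistence.* The closest results are Euclidean. Bobrowski et al. (2017) show that one degree-$k$ bar with death-to-birth ratio $\lambda$ needs on the order of $\lambda^k$ points. Bobrowski and Skraba (2026) find the sharp constant for Čech filtrations over $\mathbb Z_2$. Separately, the number of bars of ratio above $1+\varepsilon$ is $O(n)$ (Sheehy, 2013; Edelsbrunner et al., 2024). Together, these facts bound the sum of $\lambda^k$ over long bars by $O(n^2)$, whereas Corollary 13 gives the optimal $O(n)$. We know of no published summed inequality of this kind in either geometry.

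*Methods.* Towers of cubical complexes on shifted lattices, compared through acyclic carriers, appear in Choudhary et al. (2021). Quadtree models of hyperbolic space appear in Kisfaludi-Bak and van Wordragen (2024). The linear size of our model is a discrete counterpart of the linear volume of hyperbolic convex hulls (Benjamini and Eldan, 2012). Averaging over grid positions goes back to Federer and Fleming (1960).

## 2 Persistent Homology in Hyperbolic Spaces

### 2.1 Persistence Diagrams and Their Cost

Homology is taken over an arbitrary field. For a finite metric space $X$, the complex $\mathrm{VR}_r(X)$ consists of the subsets of diameter at most $r$. The full simplex on a set $S$ is denoted by $\Delta(S)$.

We write $\mathrm{Dgm}_k(X)$ for the degree-$k$ persistence diagram, in which $(a_x,a_y)$ stands for the bar $[a_x,a_y)$. Let $\mathrm{Dgm}(X)$ be the union of these diagrams over $k\ge1$, with each point labeled by its degree. Degree zero is omitted throughout, and the bottleneck distance $d_\infty$ uses degree-preserving matchings.

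We use stability in two forms (Chazal et al., 2014). First, $d_\infty(\mathrm{Dgm}(X),\mathrm{Dgm}(Y))\le2d_{\mathrm{GH}}(X,Y)$ for compact metric spaces. Second, changing the filtration values of a finite complex by at most $\varepsilon$ moves its diagram by at most $\varepsilon$.

**Definition 1.** Let $A$ be a finite diagram whose points have positive degrees and satisfy $0\le a_x<a_y<\infty$. Its *cost above $t\ge0$* is
$$
\mathcal E_t(A)=\sum_{a\in A,\ \mathrm{pers}(a)>t}e^{\deg(a)\,\mathrm{pers}(a)},
$$
and its *cost* is $\mathcal E(A)=\mathcal E_0(A)$.

### 2.2 Hyperbolic Distances

A metric space $Z$ is *$\delta$-hyperbolic* if all $x,y,z,w\in Z$ satisfy
$$
d(x,y)+d(z,w)\le\max\{d(x,z)+d(y,w),\ d(y,z)+d(x,w)\}+2\delta. \tag{1}
$$
The space $\mathbb H^D$, of curvature $-1$, is $(\log2)$-hyperbolic for every $D\ge2$ (Nica and Špakula, 2016).

We work in the half-space model $\mathbb R^{D-1}\times(0,\infty)$, which is isometric to the Poincaré ball. For $x=(u_x,t_x)$ and $y=(u_y,t_y)$,
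$$
2\cosh d(x,y)=\frac{\|u_x-u_y\|_2^2+t_x^2+t_y^2}{t_xt_y}. \tag{2}
$$
Consequently,
$$
d(x,y)=\log\frac{\max\{\|u_x-u_y\|_\infty,\,t_x,\,t_y\}^2}{t_xt_y}+O(1). \tag{3}
$$
Unless stated otherwise, implied constants depend only on $D$.

### 2.3 Cellular Models

A *cell complex* is a CW complex in which the closure of each cell $e$ is a subcomplex. We write $V(e)$ for the vertices of that closure. Chain maps preserve augmentations.

An *acyclic carrier* assigns to each cell a nonempty acyclic subcomplex of a target complex, monotonically with respect to faces. The acyclic carrier theorem says that it carries a chain map, and that any two such maps are chain homotopic within the carrier (Munkres, 1984, §13).

Let $X$ be a finite subset of a $\delta$-hyperbolic space $Z$. For $\emptyset\ne\sigma\subseteq X$, put
$$
\mathrm{hull}_c(\sigma)=\{z\in Z: d(x,z)+d(z,y)\le d(x,y)+c\ \text{ for some }x,y\in\sigma\}.
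$$

**Definition 2.** A map $p$ from the vertices of a cell complex to $Z$ is *$c$-fine* if $\operatorname{diam}p(V(e))\le c$ for every cell $e$. A *$c$-model* of $X$ consists of a finite cell complex $K$, a $c$-fine map $p$, and acyclic subcomplexes $K(\sigma)$ for $\emptyset\ne\sigma\subseteq X$, such that:

1. $K(\sigma)\subseteq K(\sigma')$ whenever $\sigma\subseteq\sigma'$, and $K(X)=K$;
2. $p$ maps the vertices of $K(\sigma)$ into $\mathrm{hull}_c(\sigma)$.

For $z\in Z$, let $h(z)=d(z,X)$ and choose a nearest point $\pi(z)\in X$. Given a $c$-model, let $K[r]$ be the subcomplex of cells all of whose vertices satisfy $h(p(v))\le r+c$. For any map $p'$ from the vertices of $K$ to $Z$, a *projection along $p'$* is a chain map $C_*(K)\to C_*(\Delta(X))$ carried by $e\mapsto\Delta(\pi p'(V(e)))$.

The next lemma says that displacing a model by $\ell$ delays the filtration by $2\ell$, up to an additive constant.

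**Lemma 3.** *For every $c$-model there is a chain map $\varphi:C_*(\Delta(X))\to C_*(K)$ that sends chains of $\mathrm{VR}_{2r}(X)$ to chains of $K[r]$ for all $r\ge0$, with the following property. Let $p'$ be $c$-fine with $d(p(v),p'(v))\le\ell$ for all $v$, and let*
$$
s=2r+2\ell+3c+4\delta .
$$
*Then any projections $\psi$ along $p$ and $\psi'$ along $p'$ induce the same map $H_k(K[r])\to H_k(\mathrm{VR}_s(X))$. Its composition with $\varphi_*$ is the map induced by $\mathrm{VR}_{2r}(X)\subseteq\mathrm{VR}_s(X)$.*

*Proof.* Take $\varphi$ carried by $\sigma\mapsto K(\sigma)$. Points of $\mathrm{hull}_c(\sigma)$ satisfy $h\le(\operatorname{diam}\sigma+c)/2$, which gives the first assertion.

Let $z\in\mathrm{hull}_c(\sigma)$, with $x,y$ as in the definition of the hull, and let $w\in Z$. After exchanging $x$ and $y$ if necessary, (1) reads $d(x,y)+d(z,w)\le d(x,z)+d(y,w)+2\delta$. Hence
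$$
h(z)+d(z,w)\le d(z,y)+d(z,w)\le d(y,w)+c+2\delta .
$$
If $w$ also lies in $\mathrm{hull}_c(\sigma)$, the same argument gives $h(w)+d(w,y)\le\operatorname{diam}\sigma+c+2\delta$. Therefore
$$
d(\pi z,\pi w)\le h(z)+d(z,w)+h(w)\le\operatorname{diam}\sigma+2c+4\delta .
$$
Both $\psi\varphi$ and the identity are carried by $\sigma\mapsto\Delta(\pi(\mathrm{hull}_c(\sigma)))$. They are thus chain homotopic as maps from $\mathrm{VR}_{2r}(X)$ to $\mathrm{VR}_s(X)$.

Now let $v,w$ be vertices of a cell $e$ of $K[r]$. The triangle inequality gives
$$
\begin{aligned}
d(\pi p(v),\pi p(w))&\le2(r+c)+c,\\
d(\pi p'(v),\pi p'(w))&\le2(r+c+\ell)+c,\\
d(\pi p(v),\pi p'(w))&\le(r+c)+(c+\ell)+(r+c+\ell).
\end{aligned}
$$
All three bounds are at most $s$. So $e\mapsto\Delta(\pi p(V(e))\cup\pi p'(V(e)))$ is an acyclic carrier into $\mathrm{VR}_s(X)$, and it carries both $\psi$ and $\psi'$. ∎

## 3 Bounding the Cost of a Diagram

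We first build a model of a point cloud with only $O(n)$ horizontal cells of positive dimension. We then coarsen it repeatedly. Each step moves the model by $\log2$ and divides the number of relevant horizontal $k$-cells by at least $2^k$. A class that survives $j$ steps can then be charged $2^{kj}$ cells.

### 3.1 A Model with Few Horizontal Cells

A *grid* $\Gamma$ of mesh $m\in\mathbb N$ is a choice of a residue class of $\mathbb Z$ modulo $m$ for each coordinate $\nu$ of $\mathbb R^{D-1}$. Its *walls* are the hyperplanes $\{u_\nu=\xi\}$ with $\xi$ in the $\nu$th class. They cut $\mathbb R^{D-1}$ into half-open *boxes*.

Let $Q(\Gamma)$ be the dual cube complex. It is a product of $D-1$ infinite paths whose edges correspond to walls. Its vertices are the boxes, and each $k$-cube *crosses* $k$ walls, in distinct directions.

If $\Gamma'\subseteq\Gamma$, contracting the edges of the deleted walls defines a cellular map $Q(\Gamma)\to Q(\Gamma')$. On chains, it sends a $k$-cube to a $k$-cube if all its walls are retained, and to zero otherwise. These maps are compatible with composition.

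A *tower* is a sequence of grids $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ whose mesh triples at each step. Its *telescope* is the union of the mapping cylinders of the maps $f_i:Q(\Gamma_i)\to Q(\Gamma_{i+1})$. The telescope has *horizontal* cells, namely the cubes $e$ of each level $Q(\Gamma_i)$, and *vertical* cells $e\times I$, with
$$
\partial(e\times I)=(\partial e)\times I\pm(f_{i\#}e-e).
$$
A nonzero chain of vertical cells has nonzero boundary at its lowest level. Hence:
$$
\text{a cycle in a telescope is determined by its horizontal coefficients.} \tag{4}
$$

The *position map* of the telescope sends a box of mesh $m$ and center $u$ to $(u,m)\in\mathbb H^D$. By (3), it is $O(1)$-fine, uniformly over all towers.

Homotheties of the half-space are isometries, so we may assume that $t_x\ge1$ for every point $x$ of our cloud.

**Proposition 4.** *Let $X\subset\mathbb H^D$ be such a cloud, with $n$ points. There is a tower with meshes $1,3,9,\dots$ whose telescope $M$, with its position map $p$, contains an $O(1)$-model $K$ of $X$ having $O(n)$ horizontal cells of positive dimension.*

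*Proof.* *The tower.* Let $\Gamma_0$ be the grid of mesh 1. Given $\Gamma_i$, form a graph on the boxes that contain some $u_x$, joining two if they are vertices of a common cube. Let it have $n_i$ vertices, of which $b_i$ are not isolated. A spanning forest has at least $b_i/2$ edges.

Choose $\Gamma_{i+1}$ uniformly among the $3^{D-1}$ subgrids of mesh $3^{i+1}$. The ends of an edge merge with probability at least $(2/3)^{D-1}$, and $n_i-n_{i+1}$ is at least the number of forest edges whose ends merge. We can therefore fix $\Gamma_{i+1}$ with $n_i-n_{i+1}\ge(2/3)^{D-1}b_i/2$. This gives $\sum_ib_i=O(n)$.

*The subcomplexes.* Put $i(x)=\lfloor\log_3t_x\rfloor$. Let $O_i(\sigma)$ be the set of boxes of $\Gamma_i$ that contain $u_x$ for some $x\in\sigma$ with $i(x)\le i$. For each nonempty subset of $O_i(\sigma)$ that lies in a common cube, take the smallest closed cube containing it. Let $L_i(\sigma)$ be the union of these cubes. Since $f_i$ acts coordinatewise, it maps $L_i(\sigma)$ into $L_{i+1}(\sigma)$.

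Let $\tau=\tau(\sigma)$ be the least integer such that $\tau\ge i(x)$ and $3^\tau\ge\|u_x-u_y\|_\infty$ for all $x,y\in\sigma$. Then $O_\tau(\sigma)$ lies in a common cube, so $L_\tau(\sigma)$ is a single closed cube.

Define $K(\sigma)\subseteq M$ to be the telescope of $L_0(\sigma)\to\cdots\to L_\tau(\sigma)$. It deformation retracts to $L_\tau(\sigma)$, so it is acyclic. It is also monotone in $\sigma$. Set $K=K(X)$.

A cube of positive dimension in $L_i(X)$ lies in the closed star of one of the $b_i$ non-isolated boxes. Each closed star has $5^{D-1}$ cells, so there are $O(n)$ such cubes over all levels.

*The hull condition.* Let $v$ be a vertex of $K(\sigma)$ at level $i\le\tau$. Then $p(v)$ is within $O(1)$ of $w=(u_x,3^i)$ for some $x\in\sigma$ with $i(x)\le i$. By minimality of $\tau$, either some point of $\sigma$ has height at least $3^\tau$, or two points of $\sigma$ are horizontally more than $3^{\tau-1}$ apart. In both cases some $y\in\sigma$ satisfies
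$$
\rho:=\max\{\|u_x-u_y\|_\infty,t_x,t_y\}\ge3^\tau/6 .
$$
By (3),
$$
d(x,w)+d(w,y)\le\log\frac{3^i}{t_x}+\log\frac{\rho^2}{3^it_y}+O(1)=d(x,y)+O(1).
$$
Thus $p(v)\in\mathrm{hull}_{O(1)}(\sigma)$. ∎

### 3.2 Halving the Grids

Fix this tower. An *offset of depth $j\ge0$* is an element $\omega\in(\mathbb Z/2^j\mathbb Z)^{D-1}$. Let $\Gamma_i^\omega$ consist of the walls $\{u_\nu=\xi\}$ of $\Gamma_i$ with $\xi\equiv\omega_\nu\pmod{2^j}$. By the Chinese remainder theorem, this is a grid of mesh $3^i2^j$. We used powers of 3 in the tower so that a single offset thins all its levels evenly.

The grids $\Gamma_i^\omega$ form a tower, with telescope $M^\omega$ and position map $p^\omega$. Deleting walls at every level defines a cellular map $q^\omega:M\to M^\omega$. On chains it preserves the splitting into horizontal and vertical parts. By (3), every vertex $v$ of $M$ satisfies
$$
d\big(p(v),p^\omega q^\omega(v)\big)\le j\log2+O(1), \tag{5}
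$$
where the constant does not depend on $j$.

**Lemma 5.** *Let $k\ge1$, and let $W$ be a space of $k$-cycles of $M$ that together involve at most $N$ horizontal cells. Let $U_0\subseteq U_1\subseteq\cdots$ be subspaces of $W$, with $U_j=W$ for large $j$. Suppose that $W\cap\ker q^\omega_\#\subseteq U_j$ for every $j$ and every offset $\omega$ of depth $j$. Then*
$$
\sum_{j\ge0}2^{kj}\dim(W/U_j)\le2N .
$$

*Proof.* Put $\mu_j=\dim(U_{j+1}/U_j)$. We construct complements $W_j$ of $U_j$ in $W$ and offsets $\omega_j$ of depth $j$. Writing $N_j$ for the number of horizontal cells involved in $q^{\omega_j}_\#(W_j)$, we shall arrange that
$$
N_{j+1}\le2^{-k}(N_j-\mu_j). \tag{6}
$$
Start with any complement $W_0$, so that $N_0\le N$.

Suppose that $W_j$ and $\omega_j$ are given. The map $q^{\omega_j}_\#$ is injective on $W_j$. By (4), the $N_j$ horizontal coefficients of $q^{\omega_j}_\#z$ are linear functionals of $z$ that separate the points of $W_j$.

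The subspace $W_j\cap U_{j+1}$ has dimension $\mu_j$. Choose $\mu_j$ of these functionals whose restrictions to it are independent, and let $W_{j+1}$ be their common kernel in $W_j$. Then $W_j=W_{j+1}\oplus(W_j\cap U_{j+1})$, so $W=W_{j+1}\oplus U_{j+1}$. Moreover, $q^{\omega_j}_\#(W_{j+1})$ involves at most $N_j-\mu_j$ horizontal cells.

Choose $\omega_{j+1}$ uniformly among the $2^{D-1}$ lifts of $\omega_j$. Each current wall is retained with probability $1/2$, independently for walls in distinct directions. Each horizontal $k$-cell therefore has nonzero image with probability exactly $2^{-k}$. Vertical cells contribute no horizontal cells to the image, so some lift satisfies (6).

Multiplying (6) by $2^{k(j+1)}$ and summing gives $\sum_j2^{kj}\mu_j\le N$. Since $\dim(W/U_j)=\sum_{i\ge j}\mu_i$ and $\sum_{j\le i}2^{kj}\le2\cdot2^{ki}$, the result follows. ∎

### 3.3 The Cost Inequality

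**Theorem 6.** *For every $D\ge2$ there is a constant $C$ such that every set $X$ of $n$ points in $\mathbb H^D$ satisfies*
$$
\mathcal E_C(\mathrm{Dgm}(X))\le Cn .
$$
*Moreover, every point of $\mathrm{Dgm}(X)$ of degree at least $D$ has persistence at most $C$.*

*Proof.* Let $K$ be as in Proposition 4, and let $\delta=\log2$. Choose $c=O(1)$ so that $K$ is a $c$-model, every $p^\omega q^\omega$ is $c$-fine, and the constant in (5) is at most $c$. Fix $k\ge1$.

*Reduction to shells.* For an integer $r\ge0$, let $S_r$ be the subcomplex of cells of $K$ all of whose vertices satisfy
$$
r<h(p(v))\le r+c .
$$
Let $N(r)$ be its number of horizontal $k$-cells. A cell lies in at most $c+1$ of these shells, so $\sum_rN(r)=O(n)$. If $k\ge D$, then $N(r)=0$ for all $r$.

Fix $r$, and let $W$ be the space of $k$-cycles of $S_r$. We claim that $W\to H_k(K[r])$ is onto. Let $z$ be a $k$-cycle of $K[r]$. Since $K$ is acyclic, we can write $z=\partial y'+\partial y''$, where $y'$ uses only cells in $K[r]$ and $y''$ only cells outside it. Each cell of $y''$ has a vertex with $h\circ p>r+c$, so all its vertices have $h\circ p>r$. The cycle $z-\partial y'=\partial y''$ therefore lies in $S_r$, which proves the claim.

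*Counting the classes of one shell.* Put
$$
s_j=2r+2j\log2+5c+4\delta .
$$
Fix a projection $\psi$ along $p$, and let $U_j$ be the kernel of the induced map $W\to H_k(\mathrm{VR}_{s_j}(X))$. These kernels increase with $j$ and eventually equal $W$.

Let $\omega$ have depth $j$. Choose a chain map $\psi^\omega:C_*(M^\omega)\to C_*(\Delta(X))$ carried by $e\mapsto\Delta(\pi p^\omega(V(e)))$. The restriction of $\psi^\omega q^\omega_\#$ to $K$ is a projection along $p^\omega q^\omega$. By Lemma 3 with $\ell=j\log2+c$, it induces the same map $W\to H_k(\mathrm{VR}_{s_j}(X))$ as $\psi$. Hence $W\cap\ker q^\omega_\#\subseteq U_j$.

Let $\beta_{r,j}$ be the number of $a\in\mathrm{Dgm}_k(X)$ with $a_x\le2r$ and $a_y>s_j$. This is the rank of $H_k(\mathrm{VR}_{2r}(X))\to H_k(\mathrm{VR}_{s_j}(X))$. By Lemma 3, that map factors through $\psi_*$ on $H_k(K[r])$. The claim then gives $\beta_{r,j}\le\dim(W/U_j)$, and Lemma 5 yields
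$$
\sum_{j\ge0}2^{kj}\beta_{r,j}\le2N(r). \tag{7}
$$

*Summation.* Let $P_0=1+(5c+4\delta)/2$. To each $a\in\mathrm{Dgm}_k(X)$ with $\mathrm{pers}(a)>P_0$, assign
$$
r=\lceil a_x/2\rceil,\qquad j=\left\lfloor\frac{\mathrm{pers}(a)-P_0}{\log2}\right\rfloor .
$$
Then $a_x\le2r<a_x+2$ and $s_j<a_y$, so $a$ is counted by $\beta_{r,j}$. Also $e^{\mathrm{pers}(a)}\le2e^{P_0}2^j$. Summing (7) over $r$ gives
$$
\sum_{a\in\mathrm{Dgm}_k(X),\ \mathrm{pers}(a)>P_0}e^{k\,\mathrm{pers}(a)}\le2\,(2e^{P_0})^k\sum_rN(r).
$$
The right side is $O(n)$ for $k<D$ and zero for $k\ge D$. ∎

### 3.4 Tightness of the Cost Inequality

The converse allows both the births and the deaths to be prescribed. We begin with one bar, using a net on a sphere as Bobrowski and Skraba (2026) do in the Euclidean case.

**Lemma 7.** *Let $a$ be a diagram point of degree $k$, where $1\le k<D$. There is a set $Y\subset\mathbb H^D$ of $O(e^{k\,\mathrm{pers}(a)})$ points with $d_\infty(\mathrm{Dgm}(Y),\{a\})=O(1)$.*

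*Proof.* Give $\mathbb S^k$ its angular metric. There is $\theta_0\in(0,\pi)$ such that the complexes $\mathrm{VR}_\theta(\mathbb S^k)$, for $0<\theta<\theta_0$, are homotopy equivalent to $\mathbb S^k$, compatibly with inclusions (Hausmann, 1995; Lim et al., 2024). So $\mathrm{Dgm}(\mathbb S^k)$ contains a degree-$k$ point $(0,\theta_1)$ with $\theta_1\ge\theta_0$, and all its other points are born at $\theta_0$ or later.

Put $\varepsilon=\theta_0e^{-\mathrm{pers}(a)}/8$, and let $Y_0$ be a maximal $\varepsilon$-separated subset of $\mathbb S^k$. It has $O(\varepsilon^{-k})$ points. Every $(\alpha,\beta)\in\mathrm{Dgm}(Y_0)$ satisfies $\varepsilon\le\alpha<\beta\le\pi$.

Stability gives a matching with $\mathrm{Dgm}(\mathbb S^k)$ that moves points by at most $3\varepsilon$. Since $\theta_1/2>3\varepsilon$, the point $(0,\theta_1)$ has an off-diagonal partner, which satisfies
$$
\varepsilon\le\alpha\le3\varepsilon,\qquad\theta_0/2\le\beta\le\pi. \tag{8}
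$$
Every other point satisfies $\beta-\alpha\le6\varepsilon$ or $\alpha\ge\theta_0/2$. In both cases $\beta/\alpha=O(1)$.

Let $Y$ be the copy of $Y_0$ on a sphere of radius $a_y/2$ in $\mathbb H^{k+1}\subseteq\mathbb H^D$. Points at angle $\theta$ are then at distance
$$
g(\theta)=2\sinh^{-1}\!\big(\sinh(a_y/2)\sin(\theta/2)\big)=\max\{0,\ a_y+2\log\theta\}+O(1).
$$
As $g$ is strictly increasing, $\mathrm{Dgm}(Y)$ is the coordinatewise image of $\mathrm{Dgm}(Y_0)$ under $g$. The point (8) goes to within $O(1)$ of $(a_x,a_y)$. Every other point goes to within $O(1)$ of the diagonal. ∎

**Theorem 8.** *For every $D\ge2$ there is a constant $C$ with the following property. For every nonempty finite diagram $A$ with degrees in $\{1,\dots,D-1\}$, some $X\subset\mathbb H^D$ satisfies*
$$
|X|\le C\,\mathcal E(A),\qquad d_\infty(\mathrm{Dgm}(X),A)\le C .
$$

*Proof.* By Lemma 7 and induction, it suffices to position two finite sets $Y,Y'$ so that the diagram of their union is arbitrarily close to $\mathrm{Dgm}(Y)\sqcup\mathrm{Dgm}(Y')$.

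Translate $Y'$ horizontally by a vector of length $\lambda\to\infty$. By (2), for $y\in Y$ and $y'\in Y'$,
$$
d(y,y')=2\log\lambda-\log t_y-\log t_{y'}+o(1).
$$
By stability, dropping the $o(1)$ terms changes the diagram by $o(1)$. Consider the resulting filtration for large $\lambda$.

Below the scale $\max\{\operatorname{diam}Y,\operatorname{diam}Y'\}$, it is the disjoint union of the two filtrations. From that scale on, $Y$ and $Y'$ are cliques. A highest point of $Y$ then *dominates* every other $y\in Y$, meaning that it is adjacent to $y$ and to all other neighbors of $y$. The same holds in $Y'$.

Deleting a dominated vertex preserves the homotopy type of a clique complex. The complex therefore reduces to one on two vertices, and has no homology in positive degree. So at every scale, the inclusion of the disjoint union is an isomorphism in positive degrees. ∎

### 3.5 A Dimension-Free Bound for a Single Bar

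Theorem 6 bounds each degree-$k$ persistence by $\frac1k\log n+O(1)$, with a constant that depends on $D$. We now remove that dependence. The following lemma is a local form of an argument of Avvakumov et al. (2021), who adapt Papasoglu (2020).

**Lemma 9.** *Suppose that every ball of integer radius $R$ in a finite graph has fewer than $\binom{R+k+1}{k+1}$ vertices. Then the vertices can be colored with $k+1$ colors so that every monochromatic component lies in a ball of radius $R$.*

*Proof.* Balls $B(v,s)$ and spheres $S(v,s)$ refer to the whole graph. Let $V_{k+1}$ be its vertex set. For $i=k+1,\dots,1$, choose a smallest $V_{i-1}\subseteq V_i$ such that each component of $V_i\setminus V_{i-1}$ lies in a ball of radius $R$.

For $s\le R$, replacing $V_{i-1}\cap B(v,s)$ by $V_i\cap S(v,s)$ preserves this property. By minimality,
$$
|V_i\cap S(v,s)|\ge|V_{i-1}\cap B(v,s)| .
$$
If $v\in V_0$, summation over radii and induction on $i$ give $|V_i\cap B(v,s)|\ge\binom{s+i}{i}$. For $i=k+1$ and $s=R$, this contradicts the hypothesis. So $V_0$ is empty, and the sets $V_i\setminus V_{i-1}$ are the required color classes. ∎

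**Theorem 10.** *Let $X$ consist of $n$ points of a geodesic $\delta$-hyperbolic space, with $\delta>0$. For $k\ge1$, every $a\in\mathrm{Dgm}_k(X)$ satisfies*
$$
\mathrm{pers}(a)\le\delta\Big(\tfrac1k\log_2n+\log_2(k+1)+33\Big).
$$
*In particular, $\mathrm{pers}(a)\le\frac1k\log n+\log(k+1)+23$ in every $\mathbb H^D$.*

*Proof.* Fix $o\in X$, write $(x|y)=\frac12(d(o,x)+d(o,y)-d(x,y))$, and choose unit-speed geodesics $\gamma_x$ from $o$ to each $x\in X$. Condition (1) gives $(x|z)\ge\min\{(x|y),(y|z)\}-\delta$. Iterating along a chain of at most $2^m$ steps loses at most $m\delta$. Applied to the chain $\gamma_x(t),x,y,\gamma_y(t)$, this shows that
$$
d(\gamma_x(t),\gamma_y(t))\le4\delta\qquad\text{for }0\le t\le(x|y). \tag{9}
$$

*The model.* Let $R$ be the least power of two with $R\ge(k+1)(2n)^{1/k}$, and put $\eta=\delta/R$. Form a graph on the pairs $(x,t)$ with $x\in X$ and $t\in\eta\mathbb Z\cap[0,d(o,x)]$. Join distinct pairs $(x,t)$ and $(y,t')$ when $|t-t'|\le\eta$ and $(x|y)\ge\min\{t,t'\}$. Let $K$ be its clique complex, and set $p(x,t)=\gamma_x(t)$. By (9), $p$ is $5\delta$-fine.

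Let $t_\sigma$ be $\min_{x,y\in\sigma}(x|y)$ rounded down to $\eta\mathbb Z$. Let $K(\sigma)$ be spanned by the vertices $(x,t)$ with $x\in\sigma$ and $t\ge t_\sigma$. A vertex with maximal $t>t_\sigma$ is dominated by $(x,t-\eta)$. Deleting such vertices in turn leaves a simplex at level $t_\sigma$, so $K(\sigma)$ is acyclic. These subcomplexes are monotone in $\sigma$, and $K(X)=K$ because $o\in X$.

Let $(x,t)$ be a vertex of $K(\sigma)$, and put $w=\gamma_x(t)$. Apply hyperbolicity to $x$ and a pair of $\sigma$ with minimal product. This gives $y\in\sigma$ with $(x|y)\le t+2\delta$. Hence $(w|y)\ge\min\{t,(x|y)\}-\delta\ge(x|y)-3\delta$, and
$$
d(x,w)+d(w,y)-d(x,y)=2(x|y)-2(w|y)\le6\delta .
$$
In particular, $K$ is a $c$-model with $c=15\delta$.

*The displacement.* A graph ball of radius $R$ has at most $n(2R+1)$ vertices, whereas
$$
\binom{R+k+1}{k+1}>(R+1)\Big(\frac R{k+1}\Big)^k\ge2n(R+1).
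$$
Apply Lemma 9, and put $T=\delta\log_2R+\delta$. For each monochromatic component, choose the center $(x_0,t_0)$ of a ball of radius $R$ containing it. Define $p'$ on that component to be the constant $\gamma_{x_0}((t_0-T)_+)$.

A vertex $(x,t)$ of the component is joined to the center by at most $R$ edges, at levels within $\delta$ of $t_0$. Therefore $(x|x_0)\ge t_0-T$. By (9), $p'(x,t)$ is within $5\delta$ of $\gamma_x((t-T)_+)$. It follows that $p'$ is $15\delta$-fine and lies within $\ell=T+5\delta$ of $p$.

A simplex of $K$ meets at most one component of each color. The simplicial map $\pi p'$ thus induces a projection $\psi'$ that vanishes on $(k+1)$-chains. Since $K$ is acyclic, $\psi'$ also vanishes on $k$-cycles. Lemma 3, with $2r=a_x$, now gives
$$
\mathrm{pers}(a)\le\ell+\tfrac12(3c+4\delta)\le\delta(\log_2R+31).
$$
Finally, $\log_2R\le\frac1k\log_2n+\log_2(k+1)+2$. ∎

By Lemma 7, the leading term is attained already in $\mathbb H^{k+1}$.

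## 4 Application to Embeddings

### 4.1 The Capacity of the Poincaré Ball

Let $n_\varepsilon(A)$ be the least size of a nonempty $X\subset\mathbb H^D$ with $d_\infty(\mathrm{Dgm}(X),A)\le\varepsilon$. Take $C$ large enough for both Theorem 6 and Theorem 8.

**Corollary 11.** *If $A$ has degrees in $\{1,\dots,D-1\}$ and $\varepsilon\ge C$, then*
$$
C^{-1}e^{-(D-1)\varepsilon}\,\mathcal E_{C+\varepsilon}(A)\ \le\ n_\varepsilon(A)\ \le\ 1+C\,\mathcal E_\varepsilon(A).
$$

*Proof.* In an $\varepsilon$-matching, a point $a$ of persistence above $C+\varepsilon$ has a partner of persistence at least $\mathrm{pers}(a)-\varepsilon>C$. Theorem 6 gives the lower bound. For the upper bound, match the points of persistence at most $\varepsilon$ to the diagonal and apply Theorem 8 to the rest. If nothing remains, use a single point. ∎

In particular, fix a nonempty $A$ and $\varepsilon\ge C$. For all sufficiently large dilations $\lambda$,
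$$
n_\varepsilon(\lambda A)\asymp\sum_{a\in A}e^{\lambda\deg(a)\,\mathrm{pers}(a)},
$$
with constants depending only on $D$ and $\varepsilon$. Dilating a Euclidean diagram requires no additional points, while dilating a Poincaré diagram requires exponentially many.

The two theorems also give the extremal number of long bars. For $1\le k<D$ and $C\le t\le\frac1k\log n-O(1)$, the maximum number of degree-$k$ bars of persistence above $t$, over clouds of at most $n$ points, is $\Theta(ne^{-kt})$.

**Remark 12.** Concentration of distances does not by itself shorten bars. For $k=1$ and $a=(0,2R)$, Lemma 7 places $O(e^R)$ points on a circle of radius $R$. This is the geometry for which Cao et al. (2021) prove concentration as $R\to\infty$, yet one bar occupies all but $O(1)$ of the filtration. Theorem 10 supplies a sufficient condition: all bars of positive degree are short relative to the diameter whenever the diameter is much larger than $\log n$.

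### 4.2 Euclidean Embeddings

On a horosphere, hyperbolic persistence approaches the logarithm of the Euclidean death-to-birth ratio. Theorem 6 therefore contains a dilation-invariant Euclidean inequality.

**Corollary 13.** *For every $m$ there is a constant $C'$ such that all $n$-point sets $X\subset\mathbb R^m$ and all $k\ge1$ satisfy*
$$
\sum_{a\in\mathrm{Dgm}_k(X),\ a_y/a_x>C'}\Big(\frac{a_y}{a_x}\Big)^k\le C'n .
$$

*Proof.* Place $X$ at height $t$ in $\mathbb H^{m+1}$. By (2), a Euclidean distance $r$ becomes $2\sinh^{-1}(r/2t)$, and the diagram is transformed by the same increasing function. As $t\to0$, the persistence of the image of $a$ tends to $\log(a_y/a_x)$. Apply Theorem 6 and take $C'=e^C$. ∎

For a bar born at zero, the filling radius inequality bounds the death time in terms of volume (Federer and Fleming, 1960; Gromov, 1983; Lim et al., 2024). In Euclidean space, a single volume bound controls all such bars together.

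**Corollary 14.** *Let $Y\subset\mathbb R^m$ be a compact polyhedron of dimension $k\ge1$, with the Euclidean metric. There is a constant $C''$, depending only on $m$, such that*
$$
\sum_{(0,a_y)\in\mathrm{Dgm}_k(Y)}a_y^{\,k}\le C''\,\mathrm{vol}_k(Y).
$$

*Proof.* For small $\varepsilon$, the polyhedron has an $\varepsilon$-dense subset $X$ with $O_m(\varepsilon^{-k}\mathrm{vol}_k(Y))$ points. Fix finitely many terms of the sum. For small $\varepsilon$, stability matches them to distinct points of $\mathrm{Dgm}_k(X)$, born by $3\varepsilon$ and dying no earlier than $a_y-3\varepsilon$. Apply Corollary 13, multiply by $(3\varepsilon)^k$, and let $\varepsilon\to0$. ∎

## 5 Discussion

We have characterized the positive-degree diagrams that $n$ points of a Poincaré ball can produce, up to bounded bottleneck error and a constant factor in $n$. The constraint is geometric, so it applies to every embedding, whatever loss function produced it.

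The results concern long bars. Some threshold is necessary in general, since Vietoris–Rips complexes in fixed dimension can have superlinear Betti numbers (Goff, 2011). Our constants are too large to give numerical predictions for databases with a few hundred entries. We also do not recover the sharp single-bar constant of Bobrowski and Skraba (2026).

Two questions remain. The first is how the best constant in Theorem 6 grows with $D$. By Theorem 10, extra dimensions cannot substantially lengthen one bar, but they may allow more bars to share points. The second is whether the cost inequality holds in all simply connected manifolds with curvature between $-\kappa^2$ and $-1$. Our proof uses the exact factor $2^{-k}$ in (6), which comes from the flatness of horospheres.
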